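# Convergence Order and Oversolving for MMN-HSS Methods with Adaptive Forcing Terms under Hölder Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-step modified Newton-HSS (MMN-HSS) method uses each Jacobian for $m$ steps, but its adaptive forcing terms were designed for $m=1$. We study their effect near a solution where the Jacobian is positive definite and Hölder continuous with exponent $p$, so that exact solves give order at least $1+mp$. For all $m$ and $p$, we determine the exact worst-case R-orders of the two Eisenstat–Walker rules and of the unsafeguarded Guo–Duff rule. The customary safeguard lowers the worst-case order of the Guo–Duff rule further, at least when $m\le4$ or $5\mid m$.

We then prove a trade-off for all rules that depend, in a log-Lipschitz way, on the last $w\le m$ errors of the linear model. Order $\lambda>1$ forces oversolving by a factor of at least
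$$1+(m-w)\,\frac{\lambda^2-(1+(m-1)p)\lambda-p}{\lambda-1}$$
on every run for which the basic error estimates are two-sided. Such runs occur for a discrete convection-diffusion equation with mesh Reynolds numbers at most $1/2$, a large HSS shift and a supersolution as starting point. The bound is attained at every order between that of the first Eisenstat–Walker rule and $1+mp$.

**AMS subject classifications:** 65F10, 65H10

**Key words:** MMN-HSS method, forcing term, frozen Jacobian, Hölder condition, R-order, oversolving.

## 1. Introduction

Discretised convection-diffusion problems lead to large systems
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb D\subset\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $F'(x)$ is nonsymmetric but positive definite. We write $H(x)$ and $S(x)$ for the symmetric and skew-symmetric parts of $F'(x)$, and use the Euclidean norm.

Bai & Guo [4] solved (1.1) by an inexact Newton method [7] whose inner solver is the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub & Ng [3]. Wu & Chen [15] used each Jacobian twice, and Li & Guo [10] used it $m$ times. With the steps numbered consecutively, the last method reads as follows.

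**Algorithm 1. MMN-HSS**

1. Choose $y_0$, a shift $\alpha>0$, an integer $m\ge1$ and $\bar\eta\in(0,1)$.
2. For $j=0,1,\dots$, put $k=\lfloor j/m\rfloor$ and $x_k=y_{km}$, and do:

   2.1. Choose a forcing term $\eta_j\in[0,\bar\eta]$.

   2.2. Starting from $d=0$, repeat the sweep $d\mapsto d''$ defined by
$$\begin{cases}(\alpha I+H(x_k))d'=(\alpha I-S(x_k))d-F(y_j),\\ (\alpha I+S(x_k))d''=(\alpha I-H(x_k))d'-F(y_j).\end{cases}$$
   Let $d_j$ be the first iterate whose residual $r_j=F(y_j)+F'(x_k)d_j$ satisfies
$$\|r_j\|\le\eta_j\|F(y_j)\|. \tag{1.2}$$

   2.3. Set $y_{j+1}=y_j+d_j$.

If $\eta_j=0$, we take the exact solution of the linear system. The steps $km,\dots,km+m-1$ form *cycle* $k$, and an execution of the algorithm is called a *run*. We disregard runs that reach the solution in finitely many steps.

A large forcing term slows the outer iteration. A small one causes *oversolving*, in which sweeps are spent on accuracy that the nonlinearity then destroys. Adaptive rules try to avoid both effects by observing the reduction factor $q_j$ and the model error $\nu_j$, defined by
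$$f_j=\|F(y_j)\|,\qquad q_j=\frac{f_{j+1}}{f_j},\qquad \nu_j=\frac{\bigl|f_{j+1}-\|r_j\|\bigr|}{f_j}.$$

In their study of MMN-HSS under Hölder conditions, Li & Guo [11, Example 3.2] compared six rules numerically. We keep their numbering. Three of the rules are
$$\text{Choice 1: }\hat\eta_j=\nu_{j-1},\qquad \text{Choice 2: }\hat\eta_j=\gamma q_{j-1}^{\rho},\qquad \text{Choice 5: }\hat\eta_j=\frac{\nu_{j-1}}{q_{j-1}},$$
where $0<\gamma\le1$, $\rho>1$ and $\eta_0\in(0,\bar\eta]$ are given. Choices 1 and 2 are due to Eisenstat & Walker [8], and Choice 5 to Guo & Duff [9]. Choices 3 and 4 are constants, and Choice 6 is the rule of An, Mo & Liu [2]. The formulas printed in [11] contain quantities that have not yet been computed. As in [8], we evaluate them at the step just completed, also across a Jacobian update.

The *plain* version of a rule is $\eta_j=\min\{\bar\eta,\hat\eta_j\}$. Let $\varphi=(1+\sqrt5)/2$. In the *safeguarded* version, $\hat\eta_j$ is first replaced by $\max\{\hat\eta_j,\eta_{j-1}^\varphi\}$ whenever $\eta_{j-1}^\varphi>0.1$. For Choice 2, $\gamma\eta_{j-1}^\varphi$ takes the place of $\eta_{j-1}^\varphi$. We omit the final safeguard of [13], which is void when the outer tolerance is zero.

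For $m=1$ and a Lipschitz Jacobian, Choices 1 and 2 give R-orders at least $\varphi$ and $\rho$, respectively, where $\rho\le2$ [8]. For $m=1$ and a Hölder Jacobian, $\eta_j=O(f_j^p)$ gives order $1+p$ [7]. With exact solves and a Lipschitz Jacobian, the $m$-step method has order $m+1$ [14]. See [5] for a review, and [1] for recent work on reusing derivatives in optimisation. Convergence under Hölder conditions is studied in [6] for two steps and in [11] for $m$ steps. We know of no determination of the order of the adaptive rules for $m\ge2$, or of Choice 5 for any $m$.

We ask whether these rules preserve the order for which the extra steps were introduced, and how much inner work it costs to preserve it. Section 2 gives their exact worst-case orders. For large $m$, Choice 1 gives up about one step of each cycle, Choice 2 about $\log_\rho m$ steps, and plain Choice 5 about half of the steps. With the parameters of [11], and with $m\le4$ or $5\mid m$, safeguarded Choice 5 can give up four steps in five.

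Section 3 identifies a general obstruction. The attainable reduction per step stays constant during a cycle and jumps at each update, and a rule with a short memory cannot see the update coming. For log-Lipschitz rules, on runs with two-sided error estimates, this leads to an inequality between order and oversolving. It is sharp for rules based on the model error. Section 4 contains examples, and Section 5 our conclusions.

## 2. Convergence Orders Under the Hölder Condition

We first give the basic estimates and show that they are two-sided for a convection-diffusion problem. We then determine the orders.

**Assumption 1.** $F$ is continuously differentiable near a solution $x_*$, the matrix $H(x_*)$ is positive definite, and for some $K\ge0$ and $p\in(0,1]$,
$$\|F'(x)-F'(x_*)\|\le K\|x-x_*\|^p\quad\text{near }x_*.$$

Throughout, $k=\lfloor j/m\rfloor$, and "convergent" means convergent to $x_*$. The letters $c,C$ denote positive constants that may depend on the run but not on $j$ or $k$. Put
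$$\Lambda=1+mp,\qquad \mu=1+(m-1)p,\qquad \chi(t)=t^2-\mu t-p,$$
and
$$a_j=\ln\frac1{f_j},\quad g_j=\ln\frac1{q_j},\quad b_j=\ln\frac1{\eta_j},\quad s_j=\ln\frac1{\nu_j},\quad A_k=a_{km},\quad W_k=\sum_{j<km}b_j .$$
Thus step $j$ requests accuracy $b_j$ from the inner solver and gains $g_j=a_{j+1}-a_j$. The *order* and the *oversolving factor* of a convergent run are
$$\lambda=\liminf_{k\to\infty}A_k^{1/k},\qquad \omega=\limsup_{k\to\infty}\frac{W_k}{A_k}.$$
The first is the R-order of $\{x_k\}$. Lemma 2.2 relates the second to the number of sweeps.

Define
$$B(x)=2\alpha(\alpha I+S(x))^{-1}(\alpha I+H(x))^{-1},\qquad Q(x)=I-F'(x)B(x).$$
A sweep replaces $d$ by $d-B(x_k)(F(y_j)+F'(x_k)d)$. If step $j$ uses $l_j$ sweeps, then
$$r_j=Q(x_k)^{l_j}F(y_j),\qquad d_j=-B(x_k)\sum_{i=0}^{l_j-1}Q(x_k)^iF(y_j). \tag{2.1}$$
The matrix $Q(x)$ is similar to the HSS iteration matrix. By [3], its spectral radius is less than one whenever $H(x)$ is positive definite and $\alpha>0$.

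**Lemma 2.1.** *Under Assumption 1, every run started sufficiently close to $x_*$ converges. Every convergent run satisfies, for large $j$,*
$$\nu_j\le Cf_{km}^p,\qquad q_j\le\eta_j+Cf_{km}^p\le\tfrac12(1+\bar\eta), \tag{2.2}$$
*and hence*
$$g_j>0,\qquad s_j\ge pA_k-C,\qquad g_j\ge\min\{b_j,pA_k\}-C. \tag{2.3}$$

*Proof.* Choose a ball about $x_*$ and a constant $\beta$ such that, in this ball, the Hölder bound holds, $H(x)$ is positive definite, $\|F'(x)^{-1}\|\le\beta$ and $\|x-x_*\|\le\beta\|F(x)\|$.

Suppose that $y_0,\dots,y_j$ lie in the ball and $f_j\le\dots\le f_0$. By (1.2), $\|d_j\|\le2\beta f_j$. The segment from $y_j$ to $y_{j+1}$ therefore lies within $3\beta f_j$ of $x_*$, and so in the ball if $f_0$ is small. Consequently,
$$E_j:=F(y_{j+1})-r_j=\int_0^1\bigl(F'(y_j+td_j)-F'(x_k)\bigr)d_j\,dt$$
satisfies $\|E_j\|\le Cf_{km}^pf_j$. This proves (2.2) for small $f_0$, continues the induction, and gives convergence. For an arbitrary convergent run, start the argument at a late cycle. Taking logarithms gives (2.3). □

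We call a convergent run *regular* if all its forcing terms are positive and the estimates (2.2) are two-sided, that is,
$$\nu_j\ge cf_{km}^p,\qquad q_j\ge c(\eta_j+f_{km}^p)\quad\text{for large }j.$$
A regular run satisfies
$$s_j=pA_k+O(1),\qquad g_j=\min\{b_j,pA_k\}+O(1). \tag{2.4}$$
In particular, $A_{k+1}\le\Lambda A_k+C$ and $W_k\ge A_k-Ck$. Hence $\lambda\le\Lambda$, and $\omega\ge1$ if $\lambda>1$.

Regular runs occur for the system
$$F(x)=Mx+h^2x_+^{1+p},\qquad M=T_1\otimes I+I\otimes T_2, \tag{2.5}$$
where $T_i=\operatorname{tridiag}(-1-\mathrm{Re}_i,\,2,\,-1+\mathrm{Re}_i)$ has order $N$, $h=1/(N+1)$, and $x_+=\max\{x,0\}$. Powers and inequalities are understood entrywise. For $p=1/2$ and $x\ge0$, this is the discrete convection-diffusion system of [11, Example 3.1]. It satisfies Assumption 1 with $x_*=0$. The monotonicity argument in the next proof follows the classical one for convex systems [12, Chapter 13].

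**Lemma 2.2.** *In (2.5), let $N\ge1$ and $0\le\mathrm{Re}_1,\mathrm{Re}_2\le1/2$. Let $y_0\ne0$ satisfy $F(y_0)\ge0$, as every positive constant vector does. For all sufficiently large $\alpha$, every run from $y_0$ with positive forcing terms is regular.*

*Let $\vartheta$ be the spectral radius of $Q(0)$. The number of sweeps in the first $k$ cycles is always at least $(1-o(1))A_k/\ln(1/\vartheta)$. If $\lambda>1$, it equals $(1+o(1))W_k/\ln(1/\vartheta)$.*

*Proof.* **Positivity of $B$ and $Q$.** Uniformly for $0\le x\le y_0$ and large $\alpha$,
$$B(x)=\frac2\alpha\sum_{i,i'\ge0}\alpha^{-i-i'}(-S)^i(-H(x))^{i'} .$$
On each grid edge, the entry of $-H(x)$ is $1$ and that of $-S$ has modulus at most $1/2$. Let $u,v$ be nodes at graph distance $e$. Terms with $i+i'<e$ have zero $(u,v)$ entry. In the terms with $i+i'=e$, only shortest paths contribute. A path carrying the entries $\epsilon_1,\dots,\epsilon_e$ of $-S$ contributes
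$$1+\epsilon_1+\epsilon_1\epsilon_2+\dots+\epsilon_1\cdots\epsilon_e\ge2^{-e}.$$
Hence $B_{uv}=\alpha^{-e-1}(c_{uv}+O(1/\alpha))$ with $c_{uv}>0$.

It follows that $Q_{uu}=1+O(1/\alpha)$ and, for $e\ge1$,
$$Q_{uv}=\alpha^{-e}\Bigl(\sum_{u'}(-M_{uu'})c_{u'v}+O(1/\alpha)\Bigr).$$
Here $u'$ ranges over the neighbours of $u$ that are closer to $v$, and $-M_{uu'}\ge1/2$. For each sufficiently large $\alpha$, the entries of $B(x)$ and $Q(x)$ thus have a positive lower bound on $0\le x\le y_0$.

**Convergence.** For diagonal $D\ge0$, the matrix $M+D$ is an irreducible nonsingular M-matrix, and $0<(M+D)^{-1}\le M^{-1}$. Since $F(y)=(M+h^2\operatorname{diag}(y_+^p))y$,
$$F(y)\ge0,\ \ y\ne0\quad\Longrightarrow\quad 0<y\le M^{-1}F(y). \tag{2.6}$$
Suppose that $0<y_j\le x_k\le y_0$ and $F(y_j)\ge0$. By (2.1), $r_j>0$ and every entry of $-d_j$ is at least $cf_j$. Entrywise,
$$E_j=(1+p)h^2\int_{y_{j+1}}^{y_j}(x_k^p-t_+^p)\,dt\ge0. \tag{2.7}$$
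Thus $F(y_{j+1})>0$ and $0<y_{j+1}<y_j$. By induction the iterates decrease and remain positive. Hence $d_j\to0$, then $f_j\to0$, and finally $y_j\to0$ by (2.6).

**Regularity.** Fix a node, and let $X,Y,Z$ be the entries of $x_k,y_j,-d_j$ there. We have $Z\ge cf_j\ge c'Y$ by (2.6). Also $X\ge cf_{km}$, since $x_k>-d_{km}$. On the lower half of the interval in (2.7),
$$t\le Y-Z/2\le(1-c'/2)X.$$
Every entry of $E_j$ is therefore at least $cf_{km}^pf_j$. Because $r_j>0$,
$$f_{j+1}-\|r_j\|\ge\frac{r_j^TE_j}{\|r_j\|}\ge cf_{km}^pf_j .$$
The residual before the last sweep is nonnegative and has norm greater than $\eta_jf_j$. Positivity of $Q$ gives $\|r_j\|\ge c\eta_jf_j$. These two bounds prove regularity.

**Number of sweeps.** Let $z>0$ be a left Perron vector of $Q(0)$. For small $\varepsilon>0$ and large $k$,
$$(\vartheta-\varepsilon)z^T\le z^TQ(x_k)\le(\vartheta+\varepsilon)z^T.$$
For $v\ge0$, the quantities $z^Tv$ and $\|v\|$ are comparable. So are $\|r_j\|$ and $\eta_jf_j$. By (2.1),
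$$l_j\ln\frac1{\vartheta+\varepsilon}-C\le b_j\le l_j\ln\frac1{\vartheta-\varepsilon}+C .$$
If $\lambda>1$, then $k=o(W_k)$, and summation gives the asymptotic formula. The general lower bound follows by multiplying the inequalities $z^TF(y_{j+1})\ge(\vartheta-\varepsilon)^{l_j}z^TF(y_j)$. □

For this problem and $\lambda>1$, the factor $\omega$ thus compares the sweeps used with the fewest that could give the same accuracy. The proof also shows that $\eta_j>0$ implies $q_j,\nu_j>0$. Hence Lemma 2.2 applies to every rule considered below.

**Lemma 2.3.** *Let $\Phi(u,v)$ be a minimum of finitely many linear forms with nonnegative coefficients, with $\Phi(1,1)>1$. Let $t>0$ satisfy $t^2=\Phi(t,1)$, and let $A_k\to\infty$.*

1. *If $A_{k+2}\ge\Phi(A_{k+1},A_k)-C$ for large $k$, then $A_k\ge ct^k$ for large $k$.*
2. *If $A_{k+2}\le\Phi(A_{k+1},A_k)+C$ for large $k$, then $A_k=O(t^k)$.*

*Proof.* Choose $D$ with $D(\Phi(1,1)-1)\ge C$. Then $\Phi(u+D,v+D)\ge\Phi(u,v)+D+C$. In the first case, the bound $A_k\ge ct^k+D$ passes from two consecutive indices to the next. In the second, the bound $A_k+D\le C't^k$ does so. Each holds at two consecutive large indices for a suitable $c$ or $C'$. □

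The next family of rules contains Choice 1 and will be extremal in Section 3.

**Lemma 2.4.** *Let Assumption 1 hold, let $1\le w\le m$ and $1\le\sigma\le\Lambda$, and suppose that*
$$\eta_j=\min\{\bar\eta,\ \nu_{j-1},\ \nu_{j-w}^{\sigma}\}\quad\text{for large }j. \tag{2.8}$$
*Let $\lambda_\sigma$ be the positive root of $t^2=\mu t+\sigma p$. Every convergent run has $\lambda\ge\lambda_\sigma$. Every regular run has*
$$\lambda=\lambda_\sigma,\qquad \omega=1+(m-w)\frac{(\sigma-1)p}{\lambda_\sigma-1}.$$

*Proof.* Since $\sigma^2-\mu\sigma-\sigma p=\sigma(\sigma-\Lambda)\le0$, we have $\sigma\le\lambda_\sigma$. By (2.3), $b_{km}\ge\sigma pA_{k-1}-C$, while $b_j\ge pA_k-C$ at the other $m-1$ steps of cycle $k$. Therefore
$$A_{k+1}\ge\mu A_k+p\min\{A_k,\sigma A_{k-1}\}-C, \tag{2.9}$$
and Lemma 2.3 gives $\lambda\ge\lambda_\sigma$.

On a regular run, up to bounded terms,
$$b_{km+i}=\begin{cases}\sigma pA_{k-1},&i=0,\\ p\max\{A_k,\sigma A_{k-1}\},&1\le i<w,\\ \sigma pA_k,&w\le i<m.\end{cases}$$
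By (2.4), (2.9) is then an equality up to $O(1)$. The ratios $t_k=A_k/A_{k-1}$ satisfy
$$t_{k+1}=\mu+p\min\{1,\sigma/t_k\}+o(1).$$
In the variable $\ln t$, the limiting map has Lipschitz constant at most $p/(\mu+p)<1$. Its fixed point is $\lambda_\sigma$, so $t_k\to\lambda_\sigma$.

Since $\sigma\le\lambda_\sigma$, the sum of $b_j-g_j$ over cycle $k$ is $((m-w)(\sigma-1)p+o(1))A_k$. The sum of $g_j$ is $(\lambda_\sigma-1+o(1))A_k$. Summing over the cycles gives $\omega$. □

We now define three numbers.

- $\Lambda_1$ is the positive root of $\chi$.
- $\Lambda_2=\min\{\rho^m,t_*\}$, where $t_*>1$ is the unique solution of
$$t=1+p\sum_{i=1}^m\min\{1,\rho^i/t\}. \tag{2.10}$$
- $\Lambda_5=1+mp/2$ for even $m$. For odd $m$, it is the positive root of
$$t^2=\tfrac12(m-1)p\,t+1+\tfrac12(m+1)p.$$

**Theorem 2.1.** *Let Assumption 1 hold. Use Choice 1 or Choice 2, plain or safeguarded, or plain Choice 5. Every convergent run with Choice $i$ has order at least $\Lambda_i$. Every regular run has order exactly $\Lambda_i$, and its oversolving factor is*
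$$\omega=1\quad\text{for Choices 1 and 5},\qquad \omega=\max\Bigl\{1,\ \rho\Bigl(1-\frac p{\Lambda_2}\Bigr)\Bigr\}\quad\text{for Choice 2}.$$
*In particular, by Lemma 2.2, $\Lambda_i$ is the exact worst-case order for all $m\ge1$ and $p\in(0,1]$.*

*Proof.* For Choices 1 and 2, put $\eta_\infty=\limsup\eta_j<1$. By (2.2), $\eta_\infty\le\eta_\infty^{\min\{\rho,\varphi\}}$, so $\eta_\infty=0$. The safeguard and the cap $\bar\eta$ are therefore eventually inactive, and $g_j\to\infty$.

**Choice 1.** Apply Lemma 2.4 with $w=\sigma=1$.

**Choice 2, arbitrary runs.** By (2.3), $g_j\ge\min\{\rho g_{j-1},pA_k\}-C$ for large $j$. Put $t=\Lambda_2$ and $\kappa_i=\min\{1,\rho^i/t\}$. Then
$$\kappa_0=1/t,\qquad\kappa_i=\min\{1,\rho\kappa_{i-1}\},\qquad \kappa_m=1,\qquad t\le1+p\sum_{i=1}^m\kappa_i .$$
Let $D=C/(\rho-1)$. For some large $k$ and small $c>0$,
$$A_k\ge ct^k+(D+C)/p,\qquad g_{km-1}\ge cpt^{k-1}+D. \tag{2.11}$$
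These bounds give $g_{km+i-1}\ge cpt^k\kappa_i+D$ successively for $i=1,\dots,m$. They therefore imply (2.11) for $k+1$. By induction, $\lambda\ge\Lambda_2$.

**Choice 2, regular runs.** By (2.4),
$$g_{km+i-1}=\min\{\rho^ig_{km-1},pA_k\}+O(1),\qquad 1\le i\le m.$$
Set
$$\tau_k=\frac{g_{km-1}}{A_k},\qquad \Gamma(\tau)=1+\sum_{i=1}^m\min\{\rho^i\tau,p\},\qquad \Theta(\tau)=\frac{\min\{\rho^m\tau,p\}}{\Gamma(\tau)} .$$
Because $g_j\to\infty$,
$$A_{k+1}/A_k=\Gamma(\tau_k)+o(1),\qquad \tau_{k+1}=(1+o(1))\Theta(\tau_k).$$
The function $\Theta$ is bounded, has a positive lower bound away from $0$, and satisfies $\Theta(\tau)/\tau\to\rho^m>1$ as $\tau\to0$. It therefore has a positive fixed point $\tau_*$, and $\tau_k$ eventually stays in a compact subinterval of $(0,\infty)$.

The slope of $\ln\Theta$ with respect to $\ln\tau$ is $1/\Gamma(\tau)$ where $\rho^m\tau<p$. Elsewhere it lies in $[-1+1/\Lambda,0]$. On each compact interval its modulus is thus bounded by a constant less than one, and so $\tau_k\to\tau_*$. Since $W_k=\rho(A_k-g_{km-1})+O(k)$, we obtain
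$$\lambda=\Gamma(\tau_*),\qquad\omega=\rho(1-\tau_*).$$

If $\rho^m\tau_*\ge p$, then $\tau_*=p/\lambda$. Hence $\lambda=t_*\le\rho^m$ and $\omega=\rho(1-p/\lambda)$, which is at least one by regularity.

If $\rho^m\tau_*<p$, then $\lambda=\rho^m$. Summing the geometric series in $\Gamma$ gives $\tau_*=1-1/\rho$, so $\omega=1$. The inequality $\tau_*<p/\lambda$ gives $\rho(1-p/\lambda)<1$. It also gives $\lambda\le\Gamma(p/\lambda)$, whence $\lambda\le t_*$. Both cases agree with the assertion.

**Choice 5.** Here $b_{j+1}\ge s_j-g_j$, so (2.3) yields
$$g_j+g_{j+1}\ge pA_k-C. \tag{2.12}$$
For even $m$, add (2.12) over the $m/2$ consecutive pairs in one cycle. This gives
$$A_{k+1}\ge(1+mp/2)A_k-C.$$
For odd $m$, add it over the $m$ consecutive pairs in cycles $k$ and $k+1$. Exactly $(m+1)/2$ of them begin in cycle $k$, so
$$A_{k+2}\ge\tfrac12(m-1)pA_{k+1}+\bigl(1+\tfrac12(m+1)p\bigr)A_k-C .$$
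Lemma 2.3 gives $\lambda\ge\Lambda_5$.

On a regular run, $0<g_j\le pA_k+C$, so $b_{j+1}=pA_k-g_j+O(1)$. Then (2.4) gives $g_{j+1}=b_{j+1}+O(1)$. Hence (2.12) and the two recurrences are equalities up to $O(1)$. Lemma 2.3 gives $\lambda=\Lambda_5$, and $W_k=A_k+O(k)$ gives $\omega=1$. □

The lower bounds on the order use only the test (1.2), so they hold for any inner solver. For fixed $p,\rho$ and $m\to\infty$,
$$\Lambda_1=\Lambda-p+O(1/m),\qquad \Lambda_2=\Lambda-p\log_\rho m+O(1),\qquad \Lambda_5=\tfrac12\Lambda+O(1).$$
For the middle formula, write (2.10) as $\Lambda-t_*=p\sum_i(1-\rho^i/t_*)_+$. The oversolving factor of Choice 2 on regular runs tends to $\rho$.

For Choice 5, the safeguard need not become inactive. If the nonlinear remainder matters at some step, then $\nu_j/q_j$ can be close to one. The safeguard then keeps the next four forcing terms large.

**Theorem 2.2.** *Let Assumption 1 hold, and use safeguarded Choice 5 with the parameters $\eta_0=0.1$ and $\bar\eta=0.6$ of [11].*

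1. *Every convergent run has $\lambda\ge1+p\lfloor m/5\rfloor$. If $m\le3$, or if $m=4$ and $p\le0.9$, it has $\lambda\ge(1+p)^{m/5}$.*
2. *If $m\le4$ or $5\mid m$, there is a scalar problem with $p$-Hölder derivative and a convergent run whose order is $(1+p)^{m/5}$ or $1+mp/5$, respectively.*

*Proof.* (1) Let $U=\{i:\eta_{i+1}\le\nu_i/q_i\}$. If $i\notin U$, then $\eta_{i+1}=\eta_i^\varphi>0.1$. For large indices, the following hold.

- (a) Any four consecutive integers meet $U$, because $0.6^{\varphi^4}<0.1$.
- (b) If $i\in U$, then $g_i+g_{i+1}\ge pA_{\lfloor i/m\rfloor}-C$, as in (2.12).
- (c) If $i\in U$ and $i+1\notin U$, then $\nu_i/q_i\ge\eta_{i+1}>0.1$. Hence $g_i\ge pA_{\lfloor i/m\rfloor}-C$.

By (a) and (b), $a_{j+5}\ge a_j+pA_k-C$. This gives the first bound.

For the second, put $\kappa=(1+p)^{1/5}$. The restrictions on $m$ and $p$ imply
$$1+2p\ge\kappa^{m+4}. \tag{2.13}$$
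Indeed, the right side is convex in $p$, equality holds at $p=0$, and $2^{7/5}<3$ and $1.9^{8/5}<2.8$.

Let $D=C/p$, and call $j$ a *checkpoint* if $a_j\ge c\kappa^j+D$. Choose a large multiple $j_0$ of $m$, and then $c>0$ so that $j_0$ is a checkpoint. We show inductively that successive checkpoints from $j_0$ onwards are at most five apart. Let $j$ be the last one constructed.

Suppose first that some $i\in U\cap[j,j+3]$ belongs to a cycle starting at or after $j$. Then (b) gives $a_{j+5}\ge(1+p)a_j-C$, so $j+5$ is a checkpoint.

Otherwise, take any $i\in U\cap[j,j+3]$. Its cycle starts at an index $t$ with $j_0\le t<j$. Since $j<t+m\le j+3$, we have $t+m\notin U$. Use (b) if $i<t+m-1$, and (c) if $i=t+m-1$. In either case,
$$a_{t+m}\ge a_j+pa_t-C.$$
By induction there is a checkpoint in $[t-4,t]$, so $a_t\ge c\kappa^{t-4}+D$. Therefore
$$a_{t+m}\ge c(\kappa^{t+1}+p\kappa^{t-4})+D=c\kappa^{t-4}(1+2p)+D .$$
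By (2.13), $t+m$ is a checkpoint. This completes the induction and gives $\lambda\ge\kappa^m$.

(2) We construct the iterates first and $F$ afterwards. Take $\alpha=21/19$, $\theta=1/20$ and a small $y_0>0$. Call step $j$ *long* if $j\equiv1\pmod5$, and *short* otherwise. Prescribe
$$F(y_j)=y_j,\qquad F'(x_k)=1-\delta_k,\qquad\delta_k=\tfrac12\theta^{\ell_k}.$$
Here $\ell_k=\lceil p\ln(1/x_k)/\ln20\rceil$ if $k=0$ or cycle $k-1$ contains a long step, and $\ell_k=\ell_{k-1}$ otherwise.

A long step and its predecessor have the same value of $\ell_k$. If $5\mid m$, they lie in the same cycle. If $m\le4$ and a long step begins a cycle, the preceding cycle contains no long step.

The residual factor of one sweep is
$$Q_k=\frac{\alpha-1+\delta_k}{\alpha+1-\delta_k}=\theta(1+O(\delta_k)).$$
Write $\approx$ for equality up to a factor that tends to one, uniformly, as $y_0\to0$. Then $Q_k^l\approx\theta^l$ for $1\le l\le\ell_k$. A step with $l$ sweeps in this range has
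$$q_j=\frac{y_{j+1}}{y_j}=\frac{Q_k^l-\delta_k}{1-\delta_k},\qquad \frac{\nu_j}{q_j}=\frac{\delta_k(1-Q_k^l)}{Q_k^l-\delta_k}.$$
For $l=1$, we get $q_j\approx\theta$ and $\nu_j/q_j\approx9.5\,\theta^{\ell_k}$. For $l=\ell_k$, we get $q_j\approx\delta_k$ and $\nu_j/q_j\approx1$.

Step $0$ uses one sweep, and the safeguard does not act on $\eta_1$. Thus $\eta_1\approx9.5\,\theta^{\ell_0}$, and step $1$ needs exactly $\ell_0$ sweeps. The next four forcing terms are
$$0.6,\qquad0.6^{\varphi}=0.437\ldots,\qquad0.6^{\varphi^2}=0.262\ldots,\qquad0.6^{\varphi^3}=0.114\ldots,$$
and each needs one sweep. The safeguard does not act on $\eta_6$, and the pattern repeats. By induction, short steps use one sweep and long steps use $\ell_k$ sweeps.

We have $0<y_{j+1}\le y_j/10$. At most four steps, all short, separate $x_k$ from the point at which $\ell_k$ was last computed. Hence $\delta_k$ is comparable to $x_k^p$. Take $\psi\in C_c^\infty(1/2,2)$ with $\psi(1)=0$ and $\psi'(1)=1$, and define
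$$F(x)=x-\sum_{k\ge0}\delta_kx_k\,\psi(x/x_k).$$
The intervals $(x_k/2,2x_k)$ are disjoint, and each contains only the iterate $x_k$. So $F$ has the prescribed values and derivatives. The derivative of the $k$th term has $p$-Hölder constant $O(\delta_kx_k^{-p})=O(1)$. Therefore $F'$ is $p$-Hölder, with $F(0)=0$, $F'(0)=1$, and $F'\ge1/2$ for small $y_0$.

Finally, $g_j=O(1)$ at short steps and $g_j=pA_k+O(1)$ at long steps. If cycle $k$ contains $n_k$ long steps, then $A_{k+1}/A_k=1+pn_k+o(1)$. For $m\le4$, we have $n_k\in\{0,1\}$ with mean $m/5$. For $5\mid m$, we have $n_k=m/5$. The stated orders follow. □

## 3. The Trade-off Between Order and Oversolving

We now consider all rules of the following form. They read the recent history of the run, but not the position of the step within its cycle.

**Assumption 2.** For some $1\le w\le m$ and all large $j$,
$$\eta_j=\Psi(\nu_{j-1},\dots,\nu_{j-w};\,q_{j-1},\dots,q_{j-w}),$$
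where $\Psi$ is positive for positive arguments and, for some $C,L\ge0$,
$$\Bigl|\ln\frac{\Psi(\nu;q)}{\Psi(\nu';q')}\Bigr|\le C\Bigl(1+\max_i\Bigl|\ln\frac{\nu_i}{\nu_i'}\Bigr|\Bigr)+L\max_i\Bigl|\ln\frac{q_i}{q_i'}\Bigr|. \tag{3.1}$$

Condition (3.1) holds for every expression built from the arguments and positive constants by sums, products, real powers, maxima and minima. If only model errors occur, we can take $L=0$. Plain Choices 1, 2 and 5 have $w=1$, with $L=0$, $\rho$ and $1$, respectively. The rules (2.8) have $L=0$.

A general rule need not make $A_{k+1}/A_k$ converge. We handle this by summation by parts over suitable ranges.

**Lemma 3.1.** *Let $u_k>0$ and $\liminf u_k^{1/k}=1$. For every $\varepsilon\in(0,1)$ and every $k_0$, there are indices $k_0\le k_1<k_2$ such that*
$$u_{k_1}+u_{k_2}\le\varepsilon\sum_{k_1\le k<k_2}u_k .$$

*Proof.* Suppose that $\sum u_k$ diverges, and take $k_1=k_0$. If $u_k>\frac\varepsilon2\sum_{k_0\le i<k}u_i$ for all large $k$, then the partial sums, and hence $u_k$, grow geometrically. This is impossible. So the reverse inequality holds for arbitrarily large $k$, and any sufficiently large such $k$ serves as $k_2$.

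Suppose that the series converges. If $u_k\ge\frac\varepsilon2\sum_{i\ge k}u_i$ for all large $k$, then the tails, and hence $u_k$, decay geometrically. This is also impossible. Choose $k_1\ge k_0$ violating that inequality, and take $k_2$ large. □

**Theorem 3.1.** *Under Assumptions 1 and 2, every regular run of order $\lambda>1$ satisfies*
$$\omega\ \ge\ 1+(m-w)\,\frac{\chi(\lambda)-L(\Lambda-\lambda)}{\lambda-1}. \tag{3.2}$$
*For $L=0$, the bound is attained for every $1\le w\le m$ and every $\lambda\in[\Lambda_1,\Lambda]$. More precisely, one of the rules (2.8) has order at least $\lambda$ on all convergent runs, and has order $\lambda$ with equality in (3.2) on all regular runs.*

*Proof.* We may assume that $\omega<\infty$. Put
$$D_k=\Lambda A_k-A_{k+1}=\sum_{i=0}^{m-1}(pA_k-g_{km+i}).$$
By (2.4), each term of this sum is at least $-C$. Any two gains in cycle $k$ therefore differ by at most $D_k+C$. Any two values of $s_j$ in the cycle differ by $O(1)$.

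For $w\le i\le m$, all arguments that determine $\eta_{km+i}$ come from cycle $k$. This includes $i=m$, the first step with the next Jacobian. By (3.1),
$$b_{km+i}\ge b_{(k+1)m}-LD_k-C,\qquad w\le i<m. \tag{3.3}$$
Each of the last $m-1$ steps of cycle $k+1$ gains at most $pA_{k+1}+C$. Hence
$$b_{(k+1)m}\ge g_{(k+1)m}-C\ge A_{k+2}-\mu A_{k+1}-C. \tag{3.4}$$

Let $X_k=W_k-A_k$, so that $X_{k+1}-X_k$ is the sum of $b_j-g_j$ over cycle $k$. At the first $w$ steps, use $b_j-g_j\ge-C$. At the others, use (3.3), (3.4) and $g_j\le pA_k+C$. This gives
$$X_{k+1}-X_k\ge(m-w)\bigl[A_{k+2}-\mu A_{k+1}-pA_k-L(\Lambda A_k-A_{k+1})\bigr]-C. \tag{3.5}$$

Fix $\varepsilon\in(0,1)$. For large $k$, the constant in (3.5) is at most $\varepsilon A_k$, and
$$-A_k\le X_k\le(\omega-1+\varepsilon)A_k,\qquad 0<A_{k+1}\le(\Lambda+1)A_k.$$
Apply Lemma 3.1 to $u_k=\lambda^{-k}A_k$ in this range of $k$, and put $\Sigma=\sum_{k_1\le k<k_2}u_k$. Shifting the summation index creates boundary terms of size $O(u_{k_1}+u_{k_2})=O(\varepsilon\Sigma)$, with constants independent of $\varepsilon$. Summing over $k_1\le k<k_2$, we therefore have
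$$\sum\lambda^{-k}A_{k+i}=(\lambda^i+O(\varepsilon))\Sigma\qquad(i=1,2),$$
$$\sum\lambda^{-k}(X_{k+1}-X_k)=(\lambda-1)\sum\lambda^{-k}X_k+O(\varepsilon\Sigma)\le\bigl((\lambda-1)(\omega-1)+O(\varepsilon)\bigr)\Sigma .$$
Multiply (3.5) by $\lambda^{-k}$, sum, divide by $\Sigma$, and let $\varepsilon\to0$. The result is (3.2).

As $\sigma$ runs through $[1,\Lambda]$, the number $\lambda_\sigma$ of Lemma 2.4 runs through $[\Lambda_1,\Lambda]$, and $\chi(\lambda_\sigma)=(\sigma-1)p$. That lemma therefore gives the assertion about equality. Regular runs exist by Lemma 2.2. □

**Corollary 3.1.** *Let Assumptions 1 and 2 hold with $w<m$, and consider a regular run.*

1. *If it has the full order $1+mp$, then $\omega\ge1+(m-w)p$, whatever the value of $L$.*
2. *If $L=0$ and $\omega=1$, then its order is at most $\Lambda_1$.*

*Both bounds are attained, the second by Choice 1.*

*Proof.* Use (3.2), together with $\chi(\Lambda)=p(\Lambda-1)$ and $\chi(t)>0$ for $t>\Lambda_1$. Attainment follows from Theorems 3.1 and 2.1. □

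For $m\ge2$, Choice 1 thus has the highest order that such a model-error rule can achieve on regular runs without oversolving. This optimality is caused by freezing the Jacobian. For $m=1$, the rule (2.8) with $\sigma=1+p$ has a higher order than Choice 1 and also has $\omega=1$.

## 4. Examples

**Example 4.1.** Table 1 evaluates our formulas for the values $p=1/2$ and $\rho=\varphi$ used in [11]. Its entries are asymptotic constants, not measurements. The experiments in [11] have mesh Reynolds numbers above $1/2$, and we do not claim that those runs are regular.

Table 1: Worst-case orders, and oversolving factors on regular runs, for $p=1/2$.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| Full order $1+mp$ | 1.500 | 2.000 | 2.500 | 3.000 |
| Order of Choice 1 | 1.366 | 1.781 | 2.225 | 2.686 |
| Order of Choice 2 | 1.500 | 1.921 | 2.345 | 2.766 |
| Order of plain Choice 5 | 1.225 | 1.500 | 1.686 | 2.000 |
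| Order of safeguarded Choice 5 | 1.084 | 1.176 | 1.275 | 1.383 |
| $\omega$ for Choice 2 | 1.079 | 1.197 | 1.273 | 1.326 |
| Least $\omega$ at full order, $w=1$ | 1.000 | 1.500 | 2.000 | 2.500 |

Choices 3, 4 and 6 lower the forcing term by at most a fixed factor per step. Hence $b_j=O(j)$, and (2.4) gives $A_k=O(k^2)$. Their order on regular runs is one.

**Example 4.2.** The term containing $L$ cannot be removed from (3.2). Take $m=2$, $p=1$ and Choice 2 with $\rho=\varphi$. On regular runs, Theorem 2.1 gives $\lambda=\varphi^2$ and $\omega=1$, although $\varphi^2>\Lambda_1=1+\sqrt2$.

**Example 4.3.** The classical choice $\eta_j=\min\{\bar\eta,f_j^p\}$, based on [7], uses the size of the residual and lies outside Assumption 2. On a regular run, $g_j=pA_k+O(1)$ and $b_{km+i}=p(1+ip)A_k+O(1)$. It therefore has full order, with
$$\omega=1+\tfrac12(m-1)p .$$
Now freeze this forcing term together with the Jacobian, so that $\eta_j=\min\{\bar\eta,f_{km}^p\}$. By (2.3), every convergent run then has $\lambda\ge1+mp$ and $\omega\le1$. So the cost in Corollary 3.1 can be avoided if $p$ is known and the rule is told when the Jacobian changes.

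## 5. Conclusions

We have determined the exact worst-case orders of MMN-HSS with Choices 1, 2 and plain Choice 5, for every cycle length and Hölder exponent. On regular runs, log-Lipschitz rules based on the last $w\le m$ model errors obey a sharp trade-off between order and oversolving. For $w<m$, Choice 1 lies at one end of it. At the other end, the full order costs the factor $1+(m-w)p$, even if the rule also reads the reduction factors.

Three questions remain open. The first is the exact order of safeguarded Choice 5 for the values of $m$ and $p$ not settled by Theorem 2.2. The second is the sharp form of (3.2) when $L>0$ and $\lambda<1+mp$. The third is whether typical runs for convection-dominated problems have the same orders as regular runs.
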